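# Temporal Order Can Replace Labels: Recovering Dependent Time-Irreversible Features under Nonlinear Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-contrastive pre-training learns from longitudinal data by predicting whether two observations are in the correct order. Its known guarantee requires the time-irreversible features to be coordinates of the input. We treat the case where they are $k$ latent binary variables, dependent and not necessarily Markov, mixed with a stationary background by an unknown nonlinear map. Here the original objective can collapse to a one-dimensional clock. We give a modified objective whose excess loss bounds the error in recovering every feature up to permutation, for any encoder. Under a positivity condition on the latent dynamics and a condition that breaks symmetry, the number of unlabeled trajectories needed is polynomial in $k$, although there are $2^k$ latent states. When the features have distinct effects on the rate of progression, the bound does not depend on the background at all. In that case, under one more positivity condition, we also give a polynomial-time reduction to supervised learning: any agnostic learner for a class containing the features can recover all of them without a single label. Lower bounds show that our statistical rate is optimal up to a logarithm in the VC dimension, the positivity constant and the sample size, and that none of its four assumptions can be dropped.

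## 1 Introduction

Longitudinal health records are plentiful, but expert annotations of them are scarce. Many of the variables one wants to extract, such as the presence of a metastasis or a chronic diagnosis, switch on once and then stay on. The order of a patient's visits therefore carries information about these variables, and it comes for free.

Agrawal et al. (2022) turned this observation into *order-contrastive pre-training* (OCP). They proved that OCP finds the irreversible features when the representation selects input coordinates, so that the downstream label complexity no longer depends on the representation class. Their experiments also show gains for a deep text encoder, which the theorem does not cover. They left open which distributions and tasks suit objectives of this kind.

In this work we ask whether order can reveal irreversible features that are unknown nonlinear functions of the input. There are three obstacles.

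1. The *number* of active features already determines the order, so a flexible encoder need not keep the features apart.
2. There are $2^k$ latent states, and a typical state may never recur in a sample of polynomial size. Clustering the states is infeasible, and comorbidity rules out the independence used in nonlinear ICA.
3. The background may contain fixed patient attributes, which never decrease, and cyclic signals, which reveal the order perfectly.

We overcome all three. Our main idea is to compare each patient with a hypothetical twin who has the same history but acquired feature $j$ at the very start. A function that never decreases on real trajectories cannot decrease on the twin's. Consequently, feature $j$ is *the smallest irreversible function that is on when $j$ alone is active*. This reduces a problem about $2^k$ states to one about $k$ states, and errors add over time instead of multiplying.

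We prove that the excess pre-training loss bounds the feature recovery error (Theorem 1) and deduce a polynomial sample bound (Theorem 2). We then reduce the problem to ordinary supervised learning (Theorem 3) and give lower bounds (Theorem 4). We know of no earlier result that recovers dependent latent features from passive trajectories, under unrestricted mixing and persistent background noise, with sample size polynomial in $k$.

## 2 Order-pretraining algorithm

A data point is a trajectory $X=(X^0,\dots,X^\tau)$, $\tau\ge2$, in a measurable space $\mathcal X$. A representation is a measurable map $g:\mathcal X\to\{0,1\}^k$, $k\ge2$, and we write $G^t=g(X^t)$. For binary vectors, $|u|$ is the number of ones and $e_j$ is the $j$th unit vector. The relation $u\le v$ and the maximum $u\vee v$ are coordinatewise, and $u<v$ means $u\le v$ and $u\neq v$.

**OCP and PCL.** OCP trains a classifier on top of $g$ to distinguish $(X^t,X^{t+1})$ from $(X^{t+1},X^t)$. Permutation-contrastive learning (PCL; Hyvärinen and Morioka, 2017) uses random pairs from the same trajectory as negatives. Both are *index tasks*: a label and a tuple of times are drawn independently of $X$, and the label is predicted from the observations at those times. No choice of index task suffices for nonlinear encoders.

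**Proposition 1.** *Let $X^0=0\in\{0,1\}^k$ and $\tau=k+1$. At each step draw $i$ uniformly from $\{0,\dots,k\}$ and switch on coordinate $i$, doing nothing if $i=0$. The clock representation $g_j(x)=\mathbf 1\{|x|\ge j\}$ is Bayes-optimal for every index task. Yet the best error in predicting $X_1^k$ from $g(X^k)$ tends to $1/e$ as $k\to\infty$, which is the limiting error of a constant predictor.*

**Coordinatewise OCP.** We fix the classifier to answer "correct order" when $G^t<G^{t+1}$, and charge it for ties and backward moves:

$$
V=\mathbf 1\{G^0\ne0\}+\sum_{t<\tau}\sum_j\mathbf 1\{G_j^t>G_j^{t+1}\},\qquad
\ell_{\rm ord}=5V+\sum_{t<\tau}\mathbf 1\{G^t=G^{t+1}\}.
$$

Four more terms prevent collapse. Let $Z=\mathbf 1\{G^1\ne G^2\}$, let $c\in[0,1]^k$ be a trainable vector, and let $\tilde G$ encode an independent trajectory. Define

$$
\begin{aligned}
\ell_{\rm two}&=\mathbf 1\{|G^1|\ge2\}, &
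\ell_{\rm next}&=\sum_i\mathbf 1\{G^1=e_i\}(Z-c_i)^2,\\
\ell_{\rm pair}&=\mathbf 1\{G^1=\tilde G^1,\ |G^1|=1\}, &
\ell_{\rm size}&=\sum_{t<\tau}|G^t|.
\end{aligned}
$$

The first three ask that a single first event be encoded by a single coordinate, that this coordinate predict whether another event follows, and that different coordinates be used. The last keeps each coordinate as small as possible. The objective is

$$
L(g,c)=\mathbb E\big[\lambda(13\kappa\,\ell_{\rm ord}+2\ell_{\rm two}+\ell_{\rm next})+\lambda'\ell_{\rm pair}+\ell_{\rm size}\big],\tag{1}
$$

with weights specified below.

## 3 Finite-sample guarantee for latent time-irreversible features

Let $X^t=\Phi(S^t,B^t)$, where $S^t\in\{0,1\}^k$ is the latent state and $B^t$ is a background variable. The map $\Phi$ is unknown. We require only that it be measurable and that the state be readable from the observation: $s(\Phi(u,\beta))=u$ for some unknown measurable $s=(s_1,\dots,s_k)$. Define

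$$
p_j=\mathbb P[S^1=e_j],\qquad q_j=\mathbb P[S^2\ne S^1\mid S^1=e_j],\qquad
M(u,v)=\sum_{t<\tau}\mathbb P[S^t=u,S^{t+1}=v].
$$

**Assumption 1.** The features start off and are irreversible: $0=S^0\le S^1\le\dots\le S^\tau$. Each can occur alone at the first step: $p_j\ge\alpha>0$.

**Assumption 2.** The process $B$ is independent of $S$, and the law of $(B^t,B^{t+1})$ does not depend on $t$. We write $\mu$ for the common law of the $B^t$.

**Assumption 3.** Transitions remain plausible when one extra feature is on. For some $\kappa\ge1/\alpha$ and all $j,u,v$,

$$
\sum_{t<\tau-1}\mathbb P[S^t\vee e_j=u,\ S^{t+1}\vee e_j=v]\le\kappa M(u,v).
$$

**Assumption 4.** For some $\gamma\in(0,1]$, *at least one* of the following holds.

- (a) The background mixes: $\mathbb P[B^0\in A,B^1\notin A]\ge\gamma\mu(A)(1-\mu(A))$ for all measurable $A$.
- (b) The rates of progression differ: $(q_i-q_j)^2\ge\gamma$ for all $i\ne j$.

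Assumption 3 is a positivity condition of the kind used in causal inference. It bounds ratios of probabilities, so individual states may be exponentially rare. Assumption 4 prevents the names of the features from varying with a fixed attribute of the patient. The learner need not know which of its alternatives holds.

### 3.1 Extraction examples

Think of $X^t$ as a clinical note and $S^t$ as the conditions the patient has developed. Appendix A.1 verifies the following examples.

- **Arbitrary interactions.** At most $r\ge1$ features switch on per step. Given any history, each set of at most $r$ inactive features, including the empty set, is the set that switches with probability at least $\alpha$. Then Assumptions 1 and 3 hold with $\kappa=1+\alpha^{-2}$. Features may promote or inhibit one another in any way that respects this bound.
- **Large jumps.** Inactive features switch on independently with probabilities $\theta_j(t)$, where $\theta_j(0)=\theta_j(1)$. Suppose $S^1$ takes each of the values $0,e_1,\dots,e_k$ with probability at least $\alpha$. Then $\kappa=\alpha^{-2}$ works. Later probabilities are unrestricted, so a constant fraction of the features may change between two visits.
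- **Hidden subtypes.** Assumptions 1 and 3 are linear in the law of $S$. They therefore hold for any mixture of these examples with common $\alpha,\kappa$.

Noise drawn afresh at each visit satisfies Assumption 4(a) with $\gamma=1$. Under Assumption 4(b), any independent stationary background is allowed. This includes a patient identifier. It also includes a date counted modulo $N\ge3$ from a uniformly random start, which by itself solves the original OCP task.

### 3.2 Finite sample bound

We measure the probability of making any mistake before the last visit, up to a single permutation $\pi$ of the coordinates:

$$
\operatorname{err}(g)=\min_\pi\mathbb P[\,g(X^t)\ne\pi S^t\text{ for some }t<\tau\,].
$$

In (1), set $\lambda=16k\tau/(\alpha^3\gamma)$ and $\lambda'=k\tau/(2\alpha^2)$.

**Theorem 1.** *Under Assumptions 1–4, every measurable $g$ and every $c\in[0,1]^k$ satisfy*

$$
\operatorname{err}(g)\le L(g,c)-L(s,q).
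$$

Thus the optimal encoders are exactly those with $\operatorname{err}(g)=0$ that also attain $L(s,q)$, and approximate optimization gives approximate recovery.

*Proof (sketch).* By stationarity, a function of the background goes down as often as it goes up. Small $\ell_{\rm ord}$ therefore forces $g$ to change exactly when $S$ does. The three terms at time 1 then force $g$ to match the states $e_j$ bijectively with the unit vectors. Following the twin trajectory $\Phi(S^t\vee e_j,B^t)$ shows, after relabeling, that $g_j\ge s_j$. Finally, $\ell_{\rm size}$ forces equality. Appendix A.2 gives the full proof.

Now let $\mathcal H$ be a class of binary functions containing $s_1,\dots,s_k$, with VC dimension $D\ge1$. Draw $m$ trajectories, and let $\mathcal H_0\subseteq\mathcal H$ contain one function for each pattern of values on them. Using $m$ further pairs of trajectories, let $(\hat g,\hat c)$ minimize the empirical version of (1) over $\mathcal H_0^k\times\{0,\frac1m,\dots,1\}^k$.

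For the downstream task, let a time $T<\tau$ and a binary label $Y$ have any joint distribution with the trajectory. Put $R(f,g)=\mathbb P[f(g(X^T))\ne Y]$. Let $\mathcal F$ be a class closed under permutations of its inputs, and let $\hat f\in\mathcal F$ minimize the empirical version of $R(\cdot,\hat g)$ on $n$ fresh labeled examples.

**Theorem 2.** *Under Assumptions 1–4, with probability at least $1-\delta$,*

$$
\operatorname{err}(\hat g)\le C\,\frac{\kappa k^2\tau^2}{\alpha^3\gamma}\cdot\frac{kD\log(m\tau)+\log(2/\delta)}{m}\tag{2}
$$

*and*

$$
R(\hat f,\hat g)-\inf_{f\in\mathcal F}R(f,s)\le\operatorname{err}(\hat g)+C\sqrt{\frac{\operatorname{VC}(\mathcal F)+\log(2/\delta)}{n}},\tag{3}
$$

*where $C$ is an absolute constant.*

If $s$ is an optimal representation for the task, as Agrawal et al. assume, then (3) bounds the excess risk over all of $\mathcal F\times\mathcal H^k$. The complexity of the encoder is paid for entirely with unlabeled data.

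### 3.3 Reduction to supervised learning

Minimizing (1) may be computationally hard. Under Assumption 4(b) we can avoid it, using one more positivity condition on the first step.

**Assumption 5.** $\mathbb P[S^1\ge u]\le\kappa M(u-e_j,u)$ whenever $u_j=1$.

This holds in all the examples of Section 3.1 with the same $\kappa$. It is automatic if $|S^1|\le1$.

An *agnostic learner* for $\mathcal H$ receives parameters $\eta,\delta'$ and i.i.d. labeled examples. With probability $1-\delta'$ it returns a classifier, not necessarily in $\mathcal H$, whose error is at most $\eta$ above the best in $\mathcal H$. We need it to work only when the inputs are distributed as $X^T$ with $T$ uniform on $\{0,\dots,\tau\}$.

**Theorem 3.** *Suppose Assumptions 1–3, 4(b) and 5 hold, and $\mathcal H$ contains $s_1,\dots,s_k$ and the zero function. Given unlabeled trajectories and an agnostic learner for $\mathcal H$, one can find $\hat g$ with $\operatorname{err}(\hat g)\le\varepsilon$ with probability $1-\delta$. The number of calls to the learner, and $1/\eta$ and $1/\delta'$ in each call, are polynomial in $k,\tau,\kappa,1/\alpha,1/\gamma,1/\varepsilon,1/\delta$. If the learner runs in polynomial time, so does the whole algorithm.*

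The algorithm has three steps, detailed in Appendix A.3. It learns the count $|s|$ by OCP with a hinge loss. It separates the states of count one by how often another event follows them. It then grows each of these states into a feature.

For example, recovery takes polynomial time if each $s_j$ is a linear function of a given finite-dimensional embedding, using $\ell_1$ regression (Kalai et al., 2008). The same holds if each $s_j$ is a halfspace with constant margin in a normalized embedding (Ben-David and Simon, 2000).

### 3.4 Lower bounds

**Theorem 4.**

1. *Let $\kappa\ge128$ and $D,m\ge1$. There is a class $\mathcal H$ of VC dimension at most $D+1$ such that every learner using $m$ trajectories has*
$$\mathbb E\operatorname{err}(\hat g)\ge\min\{1/64,\ \kappa D/(384m)\}$$
*in some model with $s\in\mathcal H^3$ satisfying Assumptions 1–4 with $k=3$, $\tau=2$, $\alpha=1/8$, $\gamma=1/16$.*
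2. *Suppose $S^0=0$ is weakened to $\mathbb P[S^0=0]\ge1/2$. For $k\ge32$, achieving $\operatorname{err}<1/10$ with probability $2/3$ can require $e^{k/8}/3$ trajectories, even with $\tau=2$, $\gamma=1$, $|\mathcal H|\le2k$ and $1/\alpha\le\kappa=O(k^2)$.*
3. *If irreversibility, stationarity of the background, or Assumption 4 is removed, the law of $X$ need not determine $s$ up to permutation.*

For those fixed values of $k,\tau,\alpha,\gamma$, part 1 matches (2) up to the factor $\log m$. It also shows that no uniform bound is possible without Assumption 3.

## 4 Related work

**Order pre-training.** The closest work is Agrawal et al. (2022), from which we take the ordering task, the irreversibility assumption and the form of the downstream guarantee. Their theorem is restricted to feature selectors, but it does not need a common initial state or an independent background. Rahaman et al. (2019) learn a scalar potential that increases over time. Pineau and Razakarivony (2022) study identification of one hidden monotone trend from order with infinite data. The first step of Theorem 3 is of this type. Pierson et al. (2019) identify several rates of aging when the mixing map is itself an order isomorphism.

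**Nonlinear identifiability.** The guarantee for PCL assumes independent stationary sources (Hyvärinen and Morioka, 2017). Later population-level results allow dependence by using sparse mechanisms (Lachapelle et al., 2022) or nonstationarity (Yamada et al., 2026). Mikulasch and Zenke (2026) treat exponential-family dynamics with nuisance private to each observation. The finite-sample analyses of Lyu and Fu (2022) and Jiang (2026) concern smooth invertible mixtures of sources that are independent given an auxiliary variable. Assumption 4(b) plays the role that distinct autocorrelations play in linear source separation (Belouchrani et al., 1997).

**Exogenous noise.** Our observation model is an action-free version of that of Efroni et al. (2022). For learning from video, Misra et al. (2024) give bounds polynomial in the number of latent states under temporally independent noise, and a lower bound under correlated noise. Levine et al. (2025) handle correlated noise given deterministic latent dynamics and data from two agents, again at a cost polynomial in the number of states. Like them, we cluster a regression function that ignores the noise. Misra et al. (2021) obtain bounds polynomial in the number of factors, using interaction and factorized emissions.

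**Self-supervision theory.** Bounding downstream error by a contrastive loss follows Arora et al. (2019). Growing a small seed by a consistency constraint underlies co-training and self-training (Blum and Mitchell, 1998; Balcan et al., 2004; Wei et al., 2021). Our states $e_j$ resemble anchors (Halpern et al., 2016), though here they are discovered from the data. The twin argument is a directed form of the canonical path method (Jerrum and Sinclair, 1989). Lemma A.6 combines the Frank–Wolfe method (Jaggi, 2013) with boosting by relabeling (Kalai and Kanade, 2009; Feldman, 2010), and we claim no novelty for it.

## 5 Limitations and Conclusion

Temporal order can identify dependent irreversible features hidden by an arbitrary nonlinear map, with polynomially many trajectories. Under the conditions of Theorem 3, this costs only polynomially more than learning the features agnostically from labels.

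The model has real limits. The state must be readable from each observation, and trajectories must begin before any feature is active. Features with strict prerequisites are excluded, as is a nonstationary background such as a visit counter. We have not optimized the dependence on $k,\tau,\alpha,\gamma$, and we report no experiments. We do not know whether a reduction to supervised learning exists under Assumption 4(a) alone.

## A Theory details

### A.1 Assumptions and example classes of distributions

Assumption 1 is immediate in each example. We check Assumptions 3 and 5, both of which are preserved by mixtures.

**Arbitrary interactions.** Fix $t<\tau-1$, and suppose the event $\{S^t\vee e_j=u,\ S^{t+1}\vee e_j=v\}$ has positive probability. Then $e_j\le u\le v$ and $|v-u|\le r$. On this event, either $(S^t,S^{t+1})=(u,v)$ or $S^t=u-e_j$. Switching on $j$ and then the features in $v-u$ gives

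$$
\mathbb P[S^{t+1}=u,S^{t+2}=v]\ge\alpha^2\,\mathbb P[S^t=u-e_j].
$$

Summing over $t$ proves Assumption 3 with $\kappa=1+\alpha^{-2}$. This argument does not use $S^0=0$.

If $\mathbb P[S^1\ge u]>0$ and $u_j=1$, then $|u|\le r$, so $M(u-e_j,u)\ge\mathbb P[S^1=u-e_j,S^2=u]\ge\alpha^2$. This gives Assumption 5.

**Large jumps.** For $t\ge1$ and $u_j=v_j=1$, independence gives

$$
\mathbb P[S^t\vee e_j=u,S^{t+1}\vee e_j=v]=\frac{\mathbb P[S^t=u,S^{t+1}=v]}{\mathbb P[S_j^t=1]},
$$

and the denominator is at least $\alpha$. For $t=0$ only $u=e_j$ contributes, and

$$
\mathbb P[S^1\vee e_j=v]=\mathbb P[S^2=v\mid S^1=e_j]\le M(e_j,v)/\alpha.
$$

Hence Assumption 3 holds with constant $2/\alpha\le\alpha^{-2}$. Writing $\theta_i=\theta_i(0)$, Assumption 5 follows from

$$
M(u-e_j,u)\ge(1-\theta_j)\prod_{i:u_i=1}\theta_i\prod_{i:u_i=0}(1-\theta_i)^2\ge\mathbb P[S^1\ge u]\,\mathbb P[S^1=0]^2 .
$$

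### A.2 Optimal representations and finite-sample guarantee

Define the twin trajectory $X_{[j]}^t=\Phi(S^t\vee e_j,B^t)$. It starts at $\Phi(e_j,B^0)$ and equals $X^t$ whenever $S_j^t=1$.

**Lemma A.1.** *For every measurable $F\ge0$ and every $j$,*

$$
\sum_{t<\tau-1}\mathbb EF(X_{[j]}^t,X_{[j]}^{t+1})\le\kappa\sum_{t<\tau}\mathbb EF(X^t,X^{t+1}).
$$

*Proof.* Let $\bar F(u,v)=\mathbb EF(\Phi(u,B^0),\Phi(v,B^1))$. By Assumption 2, the summands on the two sides are $\mathbb E\bar F(S^t\vee e_j,S^{t+1}\vee e_j)$ and $\mathbb E\bar F(S^t,S^{t+1})$. Multiply Assumption 3 by $\bar F(u,v)$ and sum. ∎

Fix $(g,c)$. For each term of the loss put $\mathcal E_\bullet=\mathbb E\ell_\bullet(g,c)-\mathbb E\ell_\bullet(s,q)$, and put $\mathcal E=L(g,c)-L(s,q)$. The expected numbers of false and missed changes are

$$
a_{\rm false}=\sum_{t<\tau}\mathbb P[S^t=S^{t+1},G^t\ne G^{t+1}],\qquad
a_{\rm miss}=\sum_{t<\tau}\mathbb P[S^t\ne S^{t+1},G^t=G^{t+1}].
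$$

We track four nonnegative errors:

$$
\begin{aligned}
a&=\mathbb EV+a_{\rm false}+a_{\rm miss},\\
b&=\mathbb P[\min(|G^1|,2)\ne\min(|S^1|,2)],\\
\rho&=\textstyle\sum_{i,j}\mathbb P[S^1=e_j,G^1=e_i]\,(c_i-q_j)^2,\\
d&=\min_\pi\mathbb P[\,g(\Phi(e_j,B^0))\ne e_{\pi(j)}\text{ for some }j\,].
\end{aligned}
$$

Call a pair $(x,x')$ *good* if $s(x)=s(x')$ and $g(x)=g(x')$, or if $s(x)<s(x')$ and $g(x)<g(x')$. Call it *bad* otherwise. A bad step of a trajectory is a false change, a missed change or a backward move, so

$$
\mathbb P[G^0\ne0]+\sum_{t<\tau}\mathbb P[(X^t,X^{t+1})\text{ is bad}]\le a.\tag{4}
$$

The first lemma about the loss shows that the order term locates the changes of state.

**Lemma A.2.** $a\le\mathcal E_{\rm ord}$.

*Proof.* Given $S^t=S^{t+1}=u$, the bits $G_j^t$ and $G_j^{t+1}$ have the same law. An upward move is therefore as likely as a downward move, which gives $a_{\rm false}\le2\,\mathbb EV$. Since $V=0$ for the encoder $s$,

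$$
\mathcal E_{\rm ord}=5\,\mathbb EV+a_{\rm miss}-a_{\rm false}=a+(4\,\mathbb EV-2a_{\rm false})\ge a.\qquad∎
$$

Next we show that the loss recognizes states with one active feature and estimates their rates of progression.

**Lemma A.3.** $b\le\mathcal E_{\rm two}+5\kappa a$ *and* $\rho\le\mathcal E_{\rm next}+a+b$.

*Proof.* By (4), the probability that exactly one of $S^1,G^1$ is zero is at most $a$. In particular,

$$
\sum_j\mathbb P[g(X_{[j]}^0)=0]=\sum_j\frac{\mathbb P[S^1=e_j,G^1=0]}{p_j}\le\frac a\alpha\le\kappa a.
$$

Apply Lemma A.1 to $F(x,x')=\mathbf 1\{s(x)=e_j,\ (x,x')\text{ is bad}\}$ and sum over $j$. These events are disjoint for different $j$, so (4) gives

$$
\sum_j\mathbb P[(X_{[j]}^0,X_{[j]}^1)\text{ is bad}]\le\kappa a.
$$

Suppose none of the events in the last two displays involving the twins occurs, and $|S^1|\ge2$. Choose $j$ with $S_j^1=1$. Then $X_{[j]}^1=X^1$ and $0<g(X_{[j]}^0)<G^1$, so $|G^1|\ge2$. Hence

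$$
b_0:=\mathbb P[|S^1|\ge2,\ |G^1|\le1]\le2\kappa a.
$$

The opposite event $\{|S^1|\le1,|G^1|\ge2\}$ has probability $\mathcal E_{\rm two}+b_0$. Thus $b\le a+\mathcal E_{\rm two}+2b_0\le\mathcal E_{\rm two}+5\kappa a$.

For the second claim let $Z^*=\mathbf 1\{S^1\ne S^2\}$. By (4), $\mathbb P[Z\ne Z^*]\le a$. Given $S^1=e_j$, the code $G^1$ is a function of $B^1$, so it is independent of $Z^*$. Therefore

$$
\begin{aligned}
\mathbb E\ell_{\rm next}(g,c)&\ge\sum_{i,j}\mathbb P[S^1=e_j,G^1=e_i]\big(q_j(1-q_j)+(c_i-q_j)^2\big)-a\\
&\ge\sum_jp_jq_j(1-q_j)-b+\rho-a.
\end{aligned}
$$

The last sum equals $\mathbb E\ell_{\rm next}(s,q)$. ∎

The next lemma shows that these $k$ states receive distinct names. It is the only step that uses Assumption 4.

**Lemma A.4.** $2\alpha^2d\le\mathcal E_{\rm pair}+\dfrac{16}{\alpha\gamma}(\rho+b+\kappa a)$.

*Proof.* Let $\tilde p_i=\mathbb P[G^1=e_i]$, so that $\mathcal E_{\rm pair}=\sum_i\tilde p_i^2-\sum_jp_j^2$. For the permutation attaining $d$ we have $\tilde p_{\pi(j)}\ge(1-d)p_j$. Hence $\mathcal E_{\rm pair}\ge-2d$, and so $2\alpha^2d\le\mathcal E_{\rm pair}+4d$. The lemma therefore holds whenever

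$$
d\le\frac4{\alpha\gamma}(\rho+b+\kappa a).\tag{5}
$$

*Suppose Assumption 4(b) holds.* The sets $I_j=\{i:|c_i-q_j|<\sqrt\gamma/2\}$ are disjoint. By a union bound and Markov's inequality,

$$
\mathbb P\big[g(\Phi(e_j,B^0))\notin\{e_i:i\in I_j\}\text{ for some }j\big]\le\frac{b+4\rho/\gamma}{\alpha}.
$$

If some $I_j$ is empty, the left side is $1\ge d$. Otherwise the $k$ disjoint sets are singletons and define a permutation, so the left side is again at least $d$. This proves (5).

*Suppose Assumption 4(a) holds.* The term $t=0$ in Assumption 3 gives $M(e_j,e_j)\ge\alpha/\kappa$. Let $A_{ij}=\{\beta:g_i(\Phi(e_j,\beta))=1\}$. Let $w_j\in\{0,1\}^k$ be the coordinatewise majority value of $g(\Phi(e_j,B^0))$, and let $\zeta$ be the probability that $g(\Phi(e_j,B^0))\ne w_j$ for some $j$. Then

$$
a\ge\sum_{i,j}M(e_j,e_j)\,\mathbb P[B^0\in A_{ij},B^1\notin A_{ij}]
\ge\frac{\alpha\gamma}{2\kappa}\sum_{i,j}\min\{\mu(A_{ij}),1-\mu(A_{ij})\}\ge\frac{\alpha\gamma}{2\kappa}\zeta .
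$$

There are three cases.

- If the $w_j$ are distinct unit vectors, then $d\le\zeta$, and (5) holds.
- If some $w_j$ is not a unit vector, then $b\ge\alpha(1-\zeta)$. So $d\le1\le\zeta+b/\alpha$, and (5) holds.
- Otherwise all $w_j$ are unit vectors and two coincide. With $P_i=\sum_{j:w_j=e_i}p_j$, we have $\sum_iP_i^2\ge\sum_jp_j^2+2\alpha^2$ and $\tilde p_i\ge(1-\zeta)P_i$. Thus $\mathcal E_{\rm pair}\ge2\alpha^2-2\zeta$, which gives the lemma directly because $d\le1$. ∎

Finally, the twins carry the names from these $k$ states to all the others.

**Lemma A.5.** $\operatorname{err}(g)\le\mathcal E_{\rm size}+k\tau(d+\kappa a)$.

*Proof.* Relabel the coordinates of $g$ so that the identity attains $d$. With probability at least $1-d$, we have $g_j(X_{[j]}^0)=1$ for every $j$. Apply Lemma A.1 to $F(x,x')=\mathbf 1\{g_j(x)>g_j(x')\}$ and sum over $j$. With probability at least $1-\kappa a$, no $g_j$ decreases along its own twin $X_{[j]}^0,\dots,X_{[j]}^{\tau-1}$.

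Let $\Omega$ be the intersection of these two events. On $\Omega$, $g_j(X_{[j]}^t)=1$ for all $j$ and $t<\tau$. Since $X_{[j]}^t=X^t$ when $S_j^t=1$, it follows that $G^t\ge S^t$ for all $t<\tau$. Consequently,

$$
\mathbf 1\{G^t\ne S^t\text{ for some }t<\tau\}\le\sum_{t<\tau}(|G^t|-|S^t|)+k\tau\,\mathbf 1_{\Omega^c}.
$$

Off $\Omega$ this holds because $S^0=0$, so the sum is at least $-k(\tau-1)$. Take expectations. ∎

**Proof of Theorem 1.** Lemmas A.2 and A.3 give

$$
13\kappa\mathcal E_{\rm ord}+2\mathcal E_{\rm two}+\mathcal E_{\rm next}\ge13\kappa a+2(b-5\kappa a)+(\rho-a-b)\ge\rho+b+2\kappa a.
$$

Lemmas A.4 and A.5 give

$$
\lambda'\mathcal E_{\rm pair}+\mathcal E_{\rm size}\ge\operatorname{err}(g)-\tfrac\lambda2(\rho+b+\kappa a)-k\tau\kappa a.
$$

Add $\lambda$ times the first inequality to the second. Since $\lambda\ge k\tau$,

$$
\mathcal E\ge\operatorname{err}(g)+\tfrac\lambda2(\rho+b+\kappa a).\tag{6}
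$$

This proves the theorem. ∎

**Proof of Theorem 2.** Below, $C$ denotes absolute constants. Let $K=\lambda\kappa k\tau=16\kappa k^2\tau^2/(\alpha^3\gamma)$. The loss in (1) takes values in $[0,CK]$.

*Variance.* Let $\xi_\bullet=\ell_\bullet(g,c)-\ell_\bullet(s,q)$, and let $\xi$ be their weighted sum, so that $\mathbb E\xi=\mathcal E$. We bound each second moment.

- We have $|\xi_{\rm ord}|\le11k\tau$ and $\mathbb E|\xi_{\rm ord}|\le5a$, so $\mathbb E\xi_{\rm ord}^2\le55k\tau a$.
- We have $\mathbb E\xi_{\rm two}^2\le b$.
- Off an event of probability at most $a+b$, either $\xi_{\rm next}=0$, or $(S^1,G^1)=(e_j,e_i)$ and $|\xi_{\rm next}|\le2|c_i-q_j|$. So $\mathbb E\xi_{\rm next}^2\le4\rho+a+b$.
- The last two terms are invariant under permutations. So $\mathbb E\xi_{\rm pair}^2\le2\operatorname{err}(g)$ and $\mathbb E\xi_{\rm size}^2\le(k\tau)^2\operatorname{err}(g)$.

Since $\kappa\ge1/\alpha$, we have $\lambda'^2\le K$. Together with (6), these bounds give $\mathbb E\xi^2\le CK\mathcal E$.

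*Estimation.* Condition on $\mathcal H_0$. By Sauer's lemma, $|\mathcal H_0|\le(m(\tau+1)+1)^D$. Put $x=kD\log(m\tau)+\log(2/\delta)$. Bernstein's inequality and a union bound show that, with probability $1-\delta/3$, the empirical mean $\hat{\mathcal E}$ of $\xi$ satisfies

$$
|\hat{\mathcal E}-\mathcal E|\le C\sqrt{K\mathcal Ex/m}+CKx/m\le\mathcal E/2+CKx/m
$$

for every candidate $(g,c)$. Hence $\mathcal E(\hat g,\hat c)\le3\min\mathcal E+CKx/m$, where the minimum is over candidates.

*Approximation.* Some $\bar s\in\mathcal H_0^k$ agrees with $s$ on the first $m$ trajectories. For a class of events with growth function $\Pi$, with probability $1-\delta'$, every event missed by $m$ i.i.d. samples has probability at most $\frac2m\log_2(2\Pi(2m)/\delta')$ (Blumer et al., 1989). Apply this to the events $\{g(X^t)\ne s(X^t)\text{ for some }t\le\tau\}$ with $g\in\mathcal H^k$, for which $\Pi(2m)\le(2m(\tau+1)+1)^{kD}$. With probability $1-\delta/3$, the encoder $\bar s$ differs from $s$ on a fresh trajectory with probability at most $Cx/m$.

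Rounding $q$ to the grid increases $L(s,q)$ by at most $\lambda/m^2$. Thus $\min\mathcal E\le CKx/m$, and (2) follows from Theorem 1.

*Downstream risk.* Closure under permutations gives $\inf_fR(f,\hat g)\le\inf_fR(f,s)+\operatorname{err}(\hat g)$. Conditionally on $\hat g$, empirical risk minimization over $\mathcal F$ has excess risk at most $C\sqrt{(\operatorname{VC}(\mathcal F)+\log(2/\delta))/n}$ with probability $1-\delta/3$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). This proves (3). ∎

### A.3 Reduction to supervised learning

We first show that an agnostic learner can minimize convex losses on trajectories. For $z\in[0,1]^{\tau+1}$, let $\Psi(X,z)$ be a sum of terms of the form $wy$, $wy_+$ or $wy^2$. Here $w\ge0$, $y$ is affine in $z$, and both may depend on $X$ in an efficiently computable way. Let $\Lambda$ bound the number of terms, the weights and the absolute values of all coefficients. Put

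$$
J(\varphi)=\mathbb E\,\Psi(X,\varphi(X^0),\dots,\varphi(X^\tau)).
$$

**Lemma A.6.** *For $\eta\in(0,1)$, polynomially many calls to the learner (in $\Lambda,\tau,1/\eta$), each at inverse-polynomial accuracy, produce $\varphi:\mathcal X\to[0,1]$ with $J(\varphi)\le\inf_{\operatorname{conv}\mathcal H}J+\eta$, provided every call succeeds.*

*Proof.* Replace $y_+$ by $\int_0^{y_+}\min(y'/\nu,1)\,dy'$, with $\nu$ inverse-polynomial and small enough that $\Psi$ changes by at most $\eta/4$. The new $\Psi$ is convex and differentiable in $z$. For a polynomially bounded $Q\ge1$, it satisfies $|\partial_t\Psi|\le Q$ and

$$
\Psi(X,z')\le\Psi(X,z)+\langle\nabla\Psi(X,z),z'-z\rangle+Q\|z'-z\|_\infty^2 .
$$

Start from $\varphi_0=0$. Given $\varphi_i$, make an example $(X^T,Y)$ from a fresh trajectory and a uniform time $T$. Draw $Y$ as a Bernoulli variable with mean $\frac12-\frac{\partial_T\Psi}{2Q}$, with the gradient evaluated at $\varphi_i$. For every classifier $h$,

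$$
\mathbb P[h(X^T)\ne Y]=\mathbb EY+\frac{\Gamma_i(h)}{Q(\tau+1)},\qquad \Gamma_i(h)=\sum_{t\le\tau}\mathbb E[h(X^t)\,\partial_t\Psi].
$$

At accuracy $\eta/(4Q(\tau+1))$, the learner therefore returns $h_i$ with $\Gamma_i(h_i)\le\Gamma_i(\varphi^*)+\eta/4$ for every $\varphi^*\in\operatorname{conv}\mathcal H$.

Set $\varphi_{i+1}=(1-\theta)\varphi_i+\theta h_i$ with $\theta=\eta/(8Q)$. By smoothness and convexity, the smoothed gap $\Delta_i=J(\varphi_i)-J(\varphi^*)$ satisfies

$$
\Delta_{i+1}\le(1-\theta)\Delta_i+\theta\eta/4+Q\theta^2=(1-\theta)\Delta_i+3\theta\eta/8 .
$$

Since $\Delta_0\le Q(\tau+1)$, the gap is at most $\eta/2$ after $\lceil\theta^{-1}\log(8Q(\tau+1)/\eta)\rceil$ steps. Undoing the smoothing costs at most $\eta/2$. ∎

**Proof of Theorem 3.** We apply Lemma A.6 a total of $k+2$ times, with an accuracy $\eta$ chosen at the end. In Steps 1 and 2 we rescale to functions with values in $[0,k]$. The comparators $|s|$ and $q^*=\sum_jq_js_j$ both lie in $k\operatorname{conv}\mathcal H$.

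*Step 1: count the features.* Let $\psi(y)=(1-y)_++(-y)_+$, and minimize

$$
J_1(\varphi)=\mathbb E\Big[\varphi(X^1)+6\kappa\sum_{t<\tau}\psi\big(\varphi(X^{t+1})-\varphi(X^t)\big)\Big].
$$

For $y=\varphi(x')-\varphi(x)$, define $F(x,x')=|y|$ if $s(x)=s(x')$, and $F(x,x')=(1-y)_+$ otherwise. Let $W=\sum_{t<\tau}\mathbb EF(X^t,X^{t+1})$.

Given that the state does not change at a step, $y$ has mean zero, so $\mathbb E\psi(y)\ge1+\mathbb E|y|/2$, while $|s|$ pays $1$. When the state changes, $\psi(y)\ge F$, while $|s|$ pays $0$. Hence

$$
\eta\ge J_1(\varphi)-J_1(|s|)\ge\mathbb E[\varphi(X^1)-|S^1|]+3\kappa W.\tag{7}
$$

Let $\chi(u)=\mathbb E(|u|-\varphi(\Phi(u,B^0)))_+$, and let $u^-$ be $u$ with its last nonzero coordinate set to zero. Then $\chi(0)=0$. Since $B^0$ and $B^1$ have the same law, $\chi(u)\le\chi(u^-)+\bar F(u^-,u)$, with $\bar F$ as in Lemma A.1. Iterating and using Assumption 5,

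$$
\mathbb E(|S^1|-\varphi(X^1))_+=\mathbb E\chi(S^1)\le\sum_{u\ne0}\mathbb P[S^1\ge u]\,\bar F(u^-,u)\le\kappa W.
$$

With (7), this gives $\mathbb E\big|\varphi(X^1)-|S^1|\big|+W\le\eta$. Define

$$
U=\mathbf 1\{|S^1|=1\},\qquad\hat U=\mathbf 1\{|\varphi(X^1)-1|<\tfrac12\},\qquad\hat Z=\mathbf 1\{\varphi(X^2)-\varphi(X^1)>\tfrac12\}.
$$

By Markov's inequality, $\mathbb P[(\hat U,\hat Z)\ne(U,Z^*)]\le2\eta$.

*Step 2: separate the first events.* Minimize $J_2(\hat q)=\mathbb E[\hat U(\hat q(X^1)-\hat Z)^2]$. Replacing $(\hat U,\hat Z)$ by $(U,Z^*)$ changes this objective by at most $2k^2\eta$. On $\{U=1\}$, Assumption 2 gives $\mathbb E[Z^*\mid X^1]=q^*(X^1)$. Therefore

$$
\mathbb E[U(\hat q(X^1)-q^*(X^1))^2]\le5k^2\eta .
$$

Call a trajectory *typical* if $\hat U=U$ and $U\,|\hat q(X^1)-q^*(X^1)|<\sqrt\gamma/8$. A trajectory is atypical with probability at most $\omega=322k^2\eta/\gamma$.

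Draw $N=\lceil\alpha^{-1}\log(4k/\delta)\rceil$ fresh trajectories. With probability at least $1-N\omega-\delta/4$, all are typical and every $e_j$ occurs as a value of $S^1$. Among typical trajectories with $\hat U=1$, two values of $\hat q(X^1)$ differ by less than $\sqrt\gamma/4$ if the states agree, and by more than $3\sqrt\gamma/4$ otherwise. A maximal $\sqrt\gamma/2$-separated set of the observed values thus has exactly one element $c_j$ for each state $e_j$, after relabeling the features. Put

$$
\hat A_j=\hat U\cdot\mathbf 1\{|\hat q(X^1)-c_j|<\sqrt\gamma/2\}.
$$

On every typical trajectory, $\hat A_j=\mathbf 1\{S^1=e_j\}$.

*Step 3: grow the features.* For each $j$, obtain $h_j:\mathcal X\to[0,1]$ by minimizing

$$
J_3(h)=\mathbb E\Big[\sum_{t<\tau}h(X^t)+\frac{2\tau}\alpha\hat A_j\,(1-h(X^1))+2\tau\kappa\sum_{t<\tau}\big(h(X^t)-h(X^{t+1})\big)_+\Big].
$$

Let $J_3^*$ be this objective with $\mathbf 1\{S^1=e_j\}$ in place of $\hat A_j$, so that $|J_3-J_3^*|\le2\tau\omega/\alpha$. For $t<\tau$, telescoping along the twin and applying Lemma A.1 gives

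$$
\begin{aligned}
\mathbb E[S_j^t(1-h(X^t))]&\le\mathbb E[1-h(X_{[j]}^t)]\\
&\le\frac1\alpha\mathbb E[\mathbf 1\{S^1=e_j\}(1-h(X^1))]+\kappa\sum_{t'<\tau}\mathbb E\big(h(X^{t'})-h(X^{t'+1})\big)_+ .
\end{aligned}
$$

Since $|h-s_j|=(h-s_j)+2s_j(1-h)$, summing over $t$ yields

$$
\sum_{t<\tau}\mathbb E|h_j(X^t)-S_j^t|\le J_3^*(h_j)-J_3^*(s_j)\le\eta+4\tau\omega/\alpha .
$$

Output $\hat g_j=\mathbf 1\{h_j\ge1/2\}$. Then $\operatorname{err}(\hat g)\le2k(\eta+4\tau\omega/\alpha)$. An inverse-polynomial $\eta$ makes this at most $\varepsilon$ and makes $N\omega\le\delta/4$. Divide the remaining failure probability $\delta/2$ among the calls to the learner.

Each example needs one fresh trajectory and polynomially many evaluations of earlier classifiers, which proves the claim about running time. ∎

### A.4 Collapse of index tasks and lower bounds

**Proof of Proposition 1.** The law of the trajectory is invariant under permutations of the features. Observations from one trajectory are nested, and two nested tuples with the same vector of weights differ by a permutation. They therefore have the same likelihood under every choice of times. So the posterior of the label depends only on the weights, which the clock retains.

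By symmetry, $\mathbb P[X_1^k=1\mid g(X^k)]=U$, where $U=|X^k|/k$. The best error is $\mathbb E\min(U,1-U)$. We have $\mathbb EU=1-(k/(k+1))^k\to1-1/e$, and the Efron–Stein inequality gives $\operatorname{Var}U\le1/(2k)$. The error thus tends to $1/e$. ∎

**Proof of Theorem 4, part 1.** Let $S^0=0$, and let $S^1$ be uniform on $\{0,1\}^3$. From $e_j$, the second step goes to each of the two states of weight two above $e_j$ with probability $8/\kappa$. It goes to $111$ with probability $j/4$, and otherwise stays. All other states stay.

Then $M(e_j,v)\ge1/\kappa$ for every $v\ge e_j$. This gives Assumption 3, whose left side contains only the term $t=0$. Also $q_j=j/4+16/\kappa$, which gives Assumption 4(b).

Let $w=\min\{1/2,\kappa D/(12m)\}$. The background is constant in time. It equals each $i\in\{1,\dots,D\}$ with probability $w/D$, and $0$ otherwise. For $\sigma\in\{0,1\}^D$, let $\Phi_\sigma(u,i)=(u,i)$, except that the states $110$ and $101$ are exchanged when $i\ge1$ and $\sigma_i=1$. The coordinates of all the decoders $s^\sigma$ form a class of size at most $2^{D+1}+1$, so its VC dimension is at most $D+1$.

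Say that a trajectory *links $i$* if its background is $i$ and it moves from weight one to weight two. This has probability $6w/(\kappa D)$. The likelihood of any other trajectory does not depend on $\sigma_i$. Draw $\sigma$ uniformly. For each $i$, with probability at least $1/2$ no training trajectory links $i$, and then $\sigma_i$ is uniform given the data.

Each observation $X^1=(e_j,0)$ has probability at least $1/16$. If the values $\hat g(e_j,0)$ are distinct unit vectors, relabel $\hat g$ so that $\hat g(e_j,0)=e_j$. Then every permutation other than the identity has error at least $1/16\ge w/8$. If they are not distinct unit vectors, every permutation has error at least $1/16$. In both cases,

$$
\operatorname{err}(\hat g)\ge\frac w{8D}\,\#\{i\ge1:\hat g(110,i)\ne s^\sigma(110,i)\}.
$$

Each $i$ is counted with probability at least $1/4$. Hence $\mathbb E\operatorname{err}(\hat g)\ge w/32$ for some $\sigma$. ∎

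**Proof of part 2.** Let $S^0$ be $0$ with probability $1/2$ and uniform on $\{0,1\}^k$ otherwise. Run two steps of the dynamics in Proposition 1, with a trivial background. Assumption 4(a) holds with $\gamma=1$. By Appendix A.1 we may take $\alpha=1/(2k+2)$ and $\kappa=1+(k+1)^2$.

In the first model, $X^t=S^t$. In the second, a cyclic shift $\sigma$ of the coordinates is applied to states of weight greater than $k/4$. Call the decoders $s$ and $s'$. The latent law is shift-invariant, so the two observed laws differ only on trajectories that cross this threshold. By Hoeffding's inequality, their total variation distance is at most $e^{-k/8}$.

Take any permutations $\pi,\pi'$, and work in the first model.

- If $\pi=\pi'\sigma^{-1}$, then $\pi s$ and $\pi's'$ differ at every unit vector. So they differ at $X^1$ with probability at least $k/(2k+2)$.
- Otherwise $\pi$ and $\pi'\sigma^{-1}$ differ on at least half of the cube. So $\pi s$ and $\pi's'$ differ at $X^0$ with probability at least $1/4-e^{-k/8}$.

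The errors of any encoder in the two models therefore sum to at least $1/4-2e^{-k/8}>1/5$. A learner that succeeds with probability $2/3$ in both models distinguishes their samples with advantage $1/3$. This requires $me^{-k/8}\ge1/3$. ∎

**Proof of part 3.** In each case we give two models with the same observed law that satisfy the remaining assumptions.

*Irreversibility.* Let $k=\tau=2$ and $S^0=0$. Let $S^1,S^2$ be independent and uniform, with a trivial background. Here $\alpha=1/4$ and $\kappa=16$. Observe $S^t$ either directly or after exchanging the states $01$ and $11$. The observation $11$ decodes to different weights in the two models.

*Stationarity.* Let $S$ be the process from part 1, and let $B$ be an independent copy of it. Observe either $(S^t,B^t)$ or $(B^t,S^t)$. The two decoders return independent, nonconstant processes.

*Assumption 4.* Let $S$ be the process from Proposition 1, and let $B$ be a fair bit that is constant in time. Observe $(S^t,B)$ either directly or after exchanging features 1 and 2 when $B=1$. The observations $(e_1,0)$ and $(e_1,1)$ both have positive probability. They decode to the same state in the first model and to different states in the second. ∎
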